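\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\lsr}{{\check\rho}}
\newcommand{\re}{{\mathbb R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}

\title{On $p$-adic oscillations in semigroups of positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If finitely many matrices share an invariant cone and one of them is primitive, the $t$-th roots of the largest trace and of the largest spectral radius of their products of length $t$ converge to the joint spectral radius $\rho$. We ask what remains true without the roots. Both quantities are of order $\rho^t$, but we show that their ratios to $\rho^t$ need not be asymptotically periodic.

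For every prime $p$ we construct a pair of positive matrices, of size $40$ when $p=2$, for which $\rho=1$ and the largest spectral radius at length $t$ falls short of $1$ by an amount of order $\theta^{p^k}$. Here $0<\theta<1$, and $p^k$ is the largest power of $p$ dividing $t$. Thus there is no integer along whose multiples the ratios converge. Every extremal sequence of the pair has the word frequencies of a Toeplitz sequence. We construct analogous pairs for the joint spectral subradius.
\end{abstract}

\section{Introduction}

The powers of a primitive matrix have very simple asymptotics. Let $K\subset\re^n$ be a \emph{proper cone}, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. A matrix $A$ is \emph{$K$-nonnegative} if $AK\subset K$. It is \emph{$K$-primitive} if, in addition, one of its powers maps $K\setminus\{0\}$ into $\inter K$. By a \emph{positive} matrix we mean one whose entries are all positive.

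\begin{theorem}[Perron--Frobenius, see \cite{BP}]\label{thm-pf}
If $P$ is $K$-primitive, then $\rho(P)>0$ and $P^t/\rho(P)^t\to vf^T$, where $v\in\inter K$, $f\in\inter K^*$ and $f^Tv=1$.
\end{theorem}

In particular $\trace(P^t)/\rho(P)^t\to1$. For an entrywise nonnegative matrix with $\rho(P)>0$, primitive or not, this ratio still converges along each residue class modulo a suitable period. This note is about the corresponding ratios for a finite set of matrices.

\begin{definition}
Let $\Sigma\subset\re^{n\times n}$ be finite, and let $\Sigma^t$ be the set of its products of length $t$. The \emph{joint spectral radius} and \emph{subradius} of $\Sigma$ are
$$\rho(\Sigma)=\lim_{t\to\infty}\max_{A\in\Sigma^t}\|A\|^{1/t},\qquad \lsr(\Sigma)=\lim_{t\to\infty}\min_{A\in\Sigma^t}\|A\|^{1/t}.$$
We write $r_t(\Sigma)$ and $\tau_t(\Sigma)$ for the largest spectral radius and the largest trace of a matrix in $\Sigma^t$, and $\check r_t(\Sigma)$, $\check\tau_t(\Sigma)$ for the smallest ones.
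\end{definition}

We refer to \cite{Jbook} for background. Xu \cite{Xu} proved that $\tau_t^{1/t}\to\rho$ for nonnegative matrices one of which is primitive. Jungers \cite{J} proved this, together with $r_t^{1/t}\to\rho$, for an arbitrary invariant proper cone. For nonnegative matrices, Bui \cite{Bui} showed that primitivity can be dropped if $t$ is restricted to the multiples of a suitable integer $\Delta$. For any finite set, Morris \cite{Morris} showed that $\rho-\max_{j\le t}r_j^{1/j}$ decays faster than every power of $t$.

These results suggest that the roots might be removable at the price of a period. One would then have, at least for positive matrices,
\begin{equation}\label{eq-hope}
\lim_{j\to\infty}\frac{r_{j\Delta}(\Sigma)}{\rho(\Sigma)^{j\Delta}}=1\qquad\mbox{for some integer }\Delta\ge1.
\end{equation}
This is an asymptotic weakening of the \emph{finiteness property} \cite{LW}, which asks that $r_\Delta=\rho^\Delta$ for some $\Delta$, so that every term in (\ref{eq-hope}) equals $1$. The finiteness property can fail \cite{BM,BTV,HMST}. Its failure, however, only says that $r_t<\rho^t$ for every $t$, which does not exclude (\ref{eq-hope}). The examples just cited have Sturmian extremal sequences, and the more complex ones of \cite{HMS} are built from products of Sturmian examples.

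In Section \ref{sec-regular} we observe that, under the hypotheses of \cite{J}, the roots can be removed up to a constant factor. In Section \ref{sec-irregular} we prove our main result, which shows that (\ref{eq-hope}) is false even for pairs of positive matrices. For our pairs, the order of magnitude of $1-r_t/\rho^t$ is determined by the $p$-adic valuation of $t$, however large $t$ is. We also treat the subradius, although by \cite{J} it is continuous at sets of positive matrices. To our knowledge, neither a finite set of positive matrices violating (\ref{eq-hope}), nor one whose extremal sequences all have the word frequencies of an aperiodic Toeplitz sequence, has appeared in the literature.

\section{Regularity up to a constant factor}\label{sec-regular}

Both joint spectral characteristics can be read from spectral radii.

\begin{theorem}[\cite{BW}; see \cite{Jbook} for the subradius]\label{thm-bw}
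For any finite set of matrices, $\rho=\sup_t r_t^{1/t}$ and $\lsr=\inf_t\check r_t^{1/t}$.
\end{theorem}

The following simple proposition sharpens the convergence theorem of \cite{J}. For entrywise nonnegative matrices, estimates of this kind are in \cite{Bui}.

\begin{proposition}\label{prop-bounded}
Let $\Sigma$ be a finite set of $K$-nonnegative $n\times n$ matrices, one of which is $K$-primitive. There is $\gamma>0$ such that, for all large $t$,
$$\gamma\rho^t\le\tau_t\le n\,r_t\le n\rho^t .$$
Hence $\tau_t^{1/t}$ and $r_t^{1/t}$ are both equal to $\rho+O(1/t)$.
\end{proposition}

\begin{proof}
Let $P\in\Sigma$ be $K$-primitive, with $v,f$ as in Theorem \ref{thm-pf}. A nonzero $K$-nonnegative matrix $B$ cannot vanish at the interior point $v$, so $f^TBv>0$. On the compact set of $K$-nonnegative matrices of operator norm one, $\trace(P^jB)/\rho(P)^j$ converges uniformly to $f^TBv$. So there are $j$ and $\gamma'>0$ with $\trace(P^jB)\ge\gamma'\|B\|$ for every $K$-nonnegative $B$. By submultiplicativity, $\Sigma^{t-j}$ contains a matrix of norm at least $\rho^{t-j}$. This gives the first inequality, and the other two are clear.
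\end{proof}

We shall use two standard facts on positive matrices.

\begin{lemma}[see \cite{Seneta}]\label{lem-positive}
Let $\Sigma$ be a finite set of positive matrices.
\begin{enumerate}
\item For products $A,B$ of matrices in $\Sigma$, the ratios $\rho(A)/\|A\|$ and $\|AB\|/(\|A\|\|B\|)$ lie between two positive constants.
\item $\trace(A)/\rho(A)\to1$ uniformly over $A\in\Sigma^t$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

The first holds because the ratio of two entries of a product is uniformly bounded. The second holds because Birkhoff's contraction coefficient is submultiplicative, is less than one for a positive matrix, and bounds $|\lambda|/\rho(A)$ for every eigenvalue $\lambda$ other than the Perron root.

\section{Asymptotic irregularity}\label{sec-irregular}

We now show that the bounded ratios of Proposition \ref{prop-bounded} need not become periodic. Fix a prime $p$, and let $\nu(t)$ be the exponent of $p$ in $t$. Define a binary sequence $\omega$ by
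$$\omega_t=\nu(t)\bmod 2,\qquad t\ge1.$$
This is a Toeplitz sequence, and for $p=2$ it is the period-doubling sequence. It is the fixed point of the substitution
$$\sigma(0)=0^{p-1}1,\qquad\sigma(1)=0^p .$$
For a pair of matrices $(A_0,A_1)$ and a binary word $x=x_1\cdots x_t$ we write $A_x=A_{x_t}\cdots A_{x_1}$.

\begin{theorem}\label{thm-main}
For every prime $p$ there are two pairs $\Sigma_+,\Sigma_-$ of positive matrices, of size $40$ if $p=2$, and constants $\theta_+,\theta_-\in(0,1)$ and $C>1$, with the following properties.
\begin{enumerate}
\item $\rho(\Sigma_+)=\lsr(\Sigma_-)=1$, and for every $t\ge1$,
\begin{align*}
C^{-1}\theta_+^{\,p^{\nu(t)}}&\le 1-r_t(\Sigma_+)\le C\,\theta_+^{\,p^{\nu(t)}},\\
C^{-1}\theta_-^{\,p^{\nu(t)}}&\le \check r_t(\Sigma_-)-1\le C\,\theta_-^{\,p^{\nu(t)}}.
\end{align*}
\item For either pair $\{A_0,A_1\}$, call a binary sequence $\xi$ \emph{extremal} if $\|A_{\xi_1\cdots\xi_t}\|^{1/t}\to1$. Then $\omega$ is extremal, and every finite word has the same frequency in any extremal sequence as in $\omega$.
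\end{enumerate}
\end{theorem}

We regard $\mp\log\rho(A_x)$ as the energy of a configuration of repelling particles, the ones of $x$. Substitution sequences are known to be ground states of suitable one-dimensional models; see \cite{GMRE} for the Thue--Morse sequence. There the interactions are prescribed separately at each scale, whereas a pair of matrices has only finitely many parameters. We get round this by running a single pair of $2\times2$ matrices along several arithmetic progressions of $x$ at once. When their steps are prime to $p$, the substitution $\sigma$ maps the resulting model exactly to another one of the same form, and one estimate then serves at every scale.

Two ingredients have close precedents. Kronecker products are used to add growth rates in \cite{HMS}. A critical scalar weight is obtained as a limit along a substitution in \cite{HMST}, for the Fibonacci substitution.

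\medskip
We treat the two pairs together, with $s=1$ for $\Sigma_+$ and $s=-1$ for $\Sigma_-$. The \emph{steps} are the integer $1$ and the elements of $S=\{p+1,\dots,2p-1\}$. All of them are prime to $p$. Put
\begin{equation}\label{eq-weights}
M=1+p\sum_{d\in S}(d-1),\qquad m_1=M-(p-1),\qquad m_d=1\quad(d\in S).
\end{equation}
An unrestricted sum over $d$ runs over all steps, so that $\sum_dm_d=M$. For $p=2$ the steps are $1$ and $3$, with weights $4$ and $1$. We start from the pair $X=(X_0,X_1)$ of matrices of determinant one given by
$$X_0=\begin{pmatrix}a_0&0\\0&1/a_0\end{pmatrix},\qquad X_1=\begin{pmatrix}a_0&1\\-s&(1-s)/a_0\end{pmatrix}.$$
Up to the end of the proof of part 1, the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $p$. The number $a_0$ is fixed, and is sufficiently large in terms of $p$.

Words are nonempty. A word $x$ has length $|x|$ and contains $|x|_0$ zeros and $|x|_1$ ones. We extend it periodically, so that $x_i$ is defined for all integers $i$. For a pair $Y$ of invertible matrices and a sequence $y$ with period $t$, let $\chi(Y,y)=t^{-1}\log\rho(Y_{y_1\cdots y_t})$. This does not depend on the period chosen, and is unchanged when $y$ is shifted.

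\begin{definition}
For a pair $Y$ of invertible $2\times2$ matrices and a word $x$, let
$$L(Y,x)=|x|\sum_d\frac{m_d}{d}\sum_{i=1}^{d}\chi\big(Y,(x_{i+nd})_{n}\big).$$
\end{definition}

This quantity is invariant under rotation of $x$ and under simultaneous conjugation of the pair $Y$. We first realize it by positive matrices.

\begin{lemma}\label{lem-lift}
There are positive matrices $B_0,B_1$ of size $(m_1+1)\prod_{d\in S}2^d$ such that $\log\rho(B_x)=L(X,x)$ for every word $x$.
\end{lemma}

\begin{proof}
In the basis $(1,1),(1,-1)$, the matrices $X_0,X_1$ become positive matrices $P_0,P_1$. For $e\in\{0,1\}$, let $F^{(1)}_e$ be the $m_1$-th symmetric power of $P_e$, written in the monomial basis. It is positive, has size $m_1+1$, and $\rho(F^{(1)}_x)=\rho(P_x)^{m_1}$.

For $d\in S$, choose a positive matrix $T$ so close to the identity that $T^{1-d}P_0$ and $T^{1-d}P_1$ are positive. Define
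$$F^{(d)}_e(v_1\otimes\cdots\otimes v_d)=Tv_2\otimes\cdots\otimes Tv_d\otimes T^{1-d}P_ev_1 .$$
This is a Kronecker product of positive matrices times a permutation matrix, so it is positive. Conjugation by $I\otimes T\otimes\cdots\otimes T^{d-1}$ turns it into
$$G_e(v_1\otimes\cdots\otimes v_d)=v_2\otimes\cdots\otimes v_d\otimes P_ev_1 .$$
Since $G_{e_d}\cdots G_{e_1}=P_{e_1}\otimes\cdots\otimes P_{e_d}$, a word $x$ of length $t$ satisfies
$$(G_x)^d=\bigotimes_{i=1}^dP_{x_{i+(t-1)d}}\cdots P_{x_{i+d}}P_{x_i}.$$
So $\log\rho(F^{(d)}_x)$ is the term of step $d$ in $L(X,x)$. Take $B_e=\bigotimes_dF^{(d)}_e$.
\end{proof}

The next identity is the reason for choosing steps prime to $p$.

\begin{lemma}\label{lem-renorm}
Let $Y'=(Y_{\sigma(0)},Y_{\sigma(1)})=(Y_1Y_0^{p-1},Y_0^p)$. Then $L(Y,\sigma(x))=L(Y',x)$ for every word $x$.
\end{lemma}

\begin{proof}
We have $\sigma(x)_n=0$ if $p\nmid n$, and $\sigma(x)_{pj}=1-x_j$. The numbers $pi$, $1\le i\le d$, represent all residues modulo $d$. The $n$-th term of $(\sigma(x)_{pi+nd})_n$ is $0$ if $p\nmid n$, and is $1-x_{i+jd}$ if $n=pj$. So this sequence is the image under $\sigma$ of $(x_{i+jd})_j$. It remains to use $\chi(Y,\sigma(y))=\chi(Y',y)/p$ and $|\sigma(x)|=p|x|$.
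\end{proof}

The shape of the pair $X$ is preserved by the map $Y\mapsto Y'$.

\begin{lemma}\label{lem-normal}
For every $k\ge0$, the pair $(X_{\sigma^k(0)},X_{\sigma^k(1)})$ is simultaneously conjugate to
$$Y^{(k)}=\left(\begin{pmatrix}a_k&0\\0&1/a_k\end{pmatrix},\ \begin{pmatrix}b_k&1\\-sc_k&(1-sc_k)/b_k\end{pmatrix}\right),$$
where $b_k/a_k$ and $c_k$ lie in $[1/2,2]$, and $2a_k\le a_{k+1}\asymp a_k^p$. Put $q_k=a_k^{-2}$. There are positive numbers $\alpha_k,\beta_k$ with
\begin{equation}\label{eq-alpha}
\alpha_{k+1}=\alpha_k^{p-1}\beta_k,\qquad\beta_{k+1}=\alpha_k^p,\qquad
\Big|\log\frac{\alpha_k}{a_k}\Big|+\Big|\log\frac{\beta_k}{b_k}\Big|=O(q_k^p).
\end{equation}
Moreover $q_k^p\asymp\theta^{p^k}$ for some $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
We have $b_0=a_0$ and $c_0=1$. Assume the first assertion up to level $k$, and write $a,b,c$ for $a_k,b_k,c_k$. Put $h=a^{p-1}b$, so that $h^{-2}\asymp q_k^p$. After a diagonal conjugation, the next pair is
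$$Z_0=\begin{pmatrix}h&1\\-sc&(1-sc)/h\end{pmatrix},\qquad Z_1=\diag(a^p,a^{-p}).$$
The eigenvalues of $Z_0$ are $a_{k+1}=h+O(1/h)$ and its inverse. Corresponding eigenvectors are the columns of
$$U=\begin{pmatrix}1&\delta\\\eta&1\end{pmatrix},\qquad\eta=\frac{-sc}{a_{k+1}-(1-sc)/h},\qquad\delta=\frac{-1}{h-1/a_{k+1}}.$$
Thus $\delta\eta=sc\,h^{-2}(1+O(q_k^p))$, and
$$U^{-1}Z_1U=\frac1{1-\delta\eta}\begin{pmatrix}a^p-\delta\eta a^{-p}&\delta(a^p-a^{-p})\\-\eta(a^p-a^{-p})&a^{-p}-\delta\eta a^p\end{pmatrix}.$$
A further diagonal conjugation makes the upper right entry equal to $1$. Since the determinant is one, we obtain the required form, and up to factors $1+O(q_k^p)$ the numbers $a_{k+1},b_{k+1},c_{k+1}$ are equal to
\begin{equation}\label{eq-rec}
a_k^{p-1}b_k,\qquad a_k^p,\qquad c_k(a_k/b_k)^2 .
\end{equation}
In particular $a_{k+1}\ge2a_k$. By (\ref{eq-rec}), the quantities $(-1)^j\log(b_j/a_j)$ and $\log(c_ja_j/b_j)$ change by $O(q_j^p)$ from level $j$ to level $j+1$, for $j\le k$. They vanish at level $0$, so they are $O(q_0^p)$ at level $k+1$. For large $a_0$ this completes the induction.

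Let $\ell_k=(\log a_k,\log b_k)^T$ and $\Lambda=\left(\begin{smallmatrix}p-1&1\\p&0\end{smallmatrix}\right)$. Then $\ell_{k+1}=\Lambda\ell_k+O(q_k^p)$. The eigenvalues of $\Lambda$ are $p$ and $-1$, so its negative powers are bounded. Hence
$$(\log\alpha_k,\log\beta_k)^T=\lim_{j\to\infty}\Lambda^{k-j}\ell_j$$
exists and satisfies (\ref{eq-alpha}). Finally $a_k^{p+1}\asymp\alpha_k^p\beta_k=(\alpha_0^p\beta_0)^{p^k}$, so we can take $\theta=(\alpha_0^p\beta_0)^{-2p/(p+1)}$.
\end{proof}

The pair announced in Theorem \ref{thm-main} is
$$A_0=\alpha_0^{-M}B_0,\qquad A_1=\beta_0^{-M}B_1 .$$
For $p=2$ its size is $5\cdot8=40$. We define the \emph{energy} of a word at level $k$ as
$$E_k(x)=-s\log\rho(A_{\sigma^k(x)}).$$
It is invariant under rotation, and $E_k(\sigma(x))=E_{k+1}(x)$. The last three lemmas give
\begin{equation}\label{eq-energy}
E_k(x)=s\Big(M|x|_0\log\alpha_k+M|x|_1\log\beta_k-L(Y^{(k)},x)\Big).
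\end{equation}
We need to compare the energies of two words with an error that depends on how much the words differ, and not on their length.

\begin{definition}
An \emph{edit} is the insertion, deletion or change of one letter; rotations are free. Let $N_n(x)$ be the number of $i\in\{1,\dots,|x|\}$ with $x_i=x_{i-n}=1$. The word $x$ is \emph{$j$-sparse} if $N_{gd}(x)=0$ for every step $d$ and every $1\le g<j$.
\end{definition}

Every word is $1$-sparse. Every word $\sigma(y)$ is $p$-sparse, because its ones lie at multiples of $p$.

\begin{lemma}\label{lem-local}
Fix $k$ and write $q=q_k$. There are numbers $J\in[1/8,8]$ and
\begin{equation}\label{eq-uv}
u=\frac{MJ}{p}\,q^p+O(q^{p+1}),\qquad v=2MJq^p+O(q^{p+1})
\end{equation}
with the following property. For $1\le j\le p$ put
$$\Phi_j(x)=u|x|-v|x|_1+Jq^j\sum_dm_dN_{jd}(x).$$
If $x$ and $x'$ are $j$-sparse and differ by $D$ edits, then
\begin{equation}\label{eq-compare}
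E_k(x)-E_k(x')=\Phi_j(x)-\Phi_j(x')+O(Dq^{j+1}).
\end{equation}
Moreover $E_k(0^t)=ut$, and $E_k(x)=O(q|x|)$ for every word $x$.
\end{lemma}

\begin{proof}
We drop the index $k$. We first write the energy as a sum of local terms. The two matrices of $Y^{(k)}$ map the vector $(1,b\zeta)$ to $a\,(1,bf_0(\zeta))$ and $b(1+\zeta)\,(1,bf_1(\zeta))$ respectively, where
$$f_0(\zeta)=q\zeta,\qquad f_1(\zeta)=b^{-2}\Big(-sc+\frac{\zeta}{1+\zeta}\Big).$$
Since $b^{-2}\le4q$, $c\le2$ and $q$ is small, both maps send $[-12q,12q]$ into itself with Lipschitz constant at most $16q$. For a binary sequence $y=(y_0,y_1,\dots)$ define
$$\zeta(y)=\lim_{n\to\infty}f_{y_1}\circ\cdots\circ f_{y_n}(0),\qquad W(y)=-s\,y_0\log(1+\zeta(y)).$$
When $y$ is a periodic sequence read backwards, $(1,b\zeta(y))$ is an eigenvector of the product over the period preceding $y_0$. Its eigenvalue is the product of the factors $a$ and $b(1+\zeta)$ met along that period. This exceeds $1$ and the determinant is $1$, so it is the spectral radius. Summing over the progressions in the definition of $L$, we turn (\ref{eq-energy}) into
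\begin{equation}\label{eq-sum}
E_k(x)=u|x|-v|x|_1+\sum_dm_d\sum_{i=1}^{|x|}W(x_i,x_{i-d},x_{i-2d},\dots),
\end{equation}
where $u=sM\log(\alpha/a)$ and $u-v=sM\log(\beta/b)$. By (\ref{eq-alpha}), $u$ and $v$ are $O(q^p)$. As $W=O(q)$, the last sentence of the lemma follows.

Put $J=ca^2/b^2$. If $y_0=1$ and $g\ge1$ is the first index with $y_g=1$, then $\zeta(y)=q^{g-1}b^{-2}(-sc+O(q))$, so
\begin{equation}\label{eq-W}
W(y)=Jq^g+O(q^{g+1}).
\end{equation}
If $y_0=0$, or if there is no such $g$, then $W(y)=0$. The Lipschitz bound also gives
\begin{equation}\label{eq-var}
|W(y)-W(y')|\le3(16q)^n\quad\mbox{if $y,y'$ share their first $n\ge1$ terms.}
\end{equation}

By (\ref{eq-W}) there is $C_0$, depending only on $p$, such that $|W(y)-Jq^jy_0y_j|\le C_0q^{j+1}$ for every sequence $y$ that appears in (\ref{eq-sum}) for a $j$-sparse word. For arbitrary $y$, let $R(y)$ be the point of $[-C_0q^{j+1},C_0q^{j+1}]$ nearest to $W(y)-Jq^jy_0y_j$. For an arbitrary word $x$, let
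$$\mathcal R(x)=\sum_dm_d\sum_{i=1}^{|x|}R(x_i,x_{i-d},\dots).$$
Then $E_k=\Phi_j+\mathcal R$ on $j$-sparse words.

Let $V_n$ be the supremum of $|R(y)-R(y')|$ over sequences sharing their first $n$ terms. We have $V_n\le2C_0q^{j+1}$ for all $n$, and $V_n\le3(16q)^n$ for $n>j$ by (\ref{eq-var}). So $\sum_{n\ge1}V_n=O(q^{j+1})$. Two words that differ by one edit can be rotated into the form $ez$ and $e'z$, where each of $e,e'$ is a letter or is empty. Reading backwards with step $d$ from the $i$-th letter of $z$, we see the same first $\lceil i/d\rceil$ terms in both words. Hence one edit changes $\mathcal R$ by at most
$$\sum_dm_d\Big(2C_0q^{j+1}+d\sum_{n\ge1}V_n\Big)=O(q^{j+1}).$$
This holds for all words, sparse or not, and (\ref{eq-compare}) follows.

It remains to prove (\ref{eq-uv}). The bound $u=O(q^p)$ at levels $k+1$ and $k+2$ shows that $E_k(\sigma(0))=E_{k+1}(0)$ and $E_k(\sigma^2(0))=E_{k+2}(0)$ are $O(q^{p^2})$, hence $O(q^{p+1})$. Both words are $p$-sparse and have bounded length, so $\Phi_p$ is also $O(q^{p+1})$ on them. For every step $d$ we have $N_{pd}=1$ on $\sigma(0)$, and $N_{pd}=p-2$ on $\sigma^2(0)=(0^{p-1}1)^{p-1}0^p$. Therefore
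\begin{align*}
pu-v+MJq^p&=O(q^{p+1}),\\
p^2u-(p-1)v+(p-2)MJq^p&=O(q^{p+1}).
\end{align*}
Solving for $u$ and $v$ gives (\ref{eq-uv}).
\end{proof}

The last lemma is the heart of the proof. It says that any word can be edited into an image of $\sigma$, with a definite saving of energy per edit.

\begin{lemma}\label{lem-repair}
There is $\gamma>0$, depending only on $p$, with the following property. For every $k$ and every word $x$, there are a word $y$ with $|y|\le|x|$ and an integer $D\ge0$ such that $D$ edits transform $x$ into $\sigma(y)$, and
$$E_k(x)\ge E_{k+1}(y)+\gamma Dq_k^p .$$
\end{lemma}

\begin{proof}
Write $q=q_k$. Suppose that $x$ is not $p$-sparse, and let $j<p$ be the largest integer for which it is $j$-sparse. Then $x_i=x_{i-jd}=1$ for some $i$ and some step $d$. Change $x_i$ to $0$. The new word is $j$-sparse, no count $N_n$ has increased, and $N_{jd}$ has decreased. By (\ref{eq-compare}), the energy has dropped by at least
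$$Jq^j-|v|-O(q^{j+1})\ge q^j/16\ge q^p/16 .$$
Each such edit removes a one and preserves the length. After finitely many of them the word is $p$-sparse, so it is enough to treat that case.

Suppose first that $x=0^t$, and take $y=0$. At most $pt$ edits are needed. We have $E_k(x)=ut$ with $u\asymp q^p$ positive, while $E_{k+1}(0)=O(q^{p+1})$. The assertion follows.

Otherwise, consider the \emph{gaps} of $x$, that is, the distances between cyclically consecutive ones. Since $x$ is $p$-sparse, no gap is less than $p$ and no gap belongs to $S$. So each gap is either equal to $p$ or at least $2p$. Delete zeros so as to shorten every gap larger than $2p$ to exactly $2p$. Let $D$ be the number of deletions and $x'$ the resulting word. All gaps of $x'$ are multiples of $p$, so $x'$ is a rotation of some $\sigma(y)$ with $|y|\le|x|$. In particular it is $p$-sparse.

The number of ones is unchanged. So is $N_p$, which counts the gaps equal to $p$. Now let $d\in S$. Two ones at distance $pd$ in $x'$ were already at that distance in $x$, unless a shortened gap lies between them. There are at most $D$ shortened gaps per period. Each has length $2p$, and the positions of the ones of $x'$ are congruent modulo $p$, so each lies between at most $d-1$ pairs of ones at distance $pd$. Thus
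$$N_{pd}(x')\le N_{pd}(x)+(d-1)D .$$
By (\ref{eq-compare}), (\ref{eq-uv}) and the choice (\ref{eq-weights}) of $M$,
$$E_k(x)-E_k(x')\ge DJq^p\Big(\frac Mp-\sum_{d\in S}(d-1)\Big)-O(Dq^{p+1})=Dq^p\Big(\frac Jp-O(q)\Big).$$
For large $a_0$ this is at least $Dq^p/(16p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Start from a word $x=x^{(0)}$ and apply Lemma \ref{lem-repair} at levels $0,1,2,\dots$ in turn. We obtain words $x^{(j)}$ of length at most $|x|$, and integers $D_j$ such that $D_j$ edits transform $x^{(j)}$ into $\sigma(x^{(j+1)})$. By Lemma \ref{lem-local}, $E_j(x^{(j)})=O(q_j|x|)$ tends to zero. Hence
\begin{equation}\label{eq-total}
E_0(x)\ge\gamma\sum_{j\ge0}D_jq_j^p .
\end{equation}
Let $\varepsilon_k(t)$ be the least value of $E_k$ on words of length $t$. If $D_0=\dots=D_k=0$, then $p^{k+1}$ divides $|x|$. So $D_j\ge1$ for some $j\le\nu(|x|)$. As $q_j$ decreases, (\ref{eq-total}) gives
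\begin{equation}\label{eq-lower}
\varepsilon_0(t)\ge\gamma\,q_{\nu(t)}^p .
\end{equation}

For the upper bound we \textbf{claim} that $\varepsilon_k(t)\le C_1q_k^p$ for all $k$ and $t$, with $C_1$ depending only on $p$. If $t<2p^2+2p$, the word $0^t$ has energy $O(q_k^p)$. Otherwise write $t=h+pt'$, with $2p^2\le h<2p^2+p$ and $1\le t'<t$. Choose $y$ of length $t'$ minimizing $E_{k+1}$, and let $x=0^h\sigma(y)$. In the periodic extension of $x$, two ones at distance less than $2p^2$ lie in the same copy of $\sigma(y)$, so their distance is a multiple of $p$. Since $(p-1)(2p-1)<2p^2$, the word $x$ is $p$-sparse. It differs from $\sigma(y)$ by $h=O(1)$ edits, and these change each $N_{pd}$ by $O(1)$. By (\ref{eq-compare}),
$$\varepsilon_k(t)\le\varepsilon_{k+1}(t')+O(q_k^p).$$
We iterate until the length is below $2p^2+2p$. Since $\sum_{j\ge k}q_j^p\le2q_k^p$, the claim follows.

With $k=\nu(t)$, the claim gives $\varepsilon_0(t)\le\varepsilon_k(t/p^k)\le C_1q_k^p$. Together with (\ref{eq-lower}) and Lemma \ref{lem-normal}, this shows that
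$$\varepsilon_0(t)\asymp\theta^{p^{\nu(t)}}.$$
In particular $\varepsilon_0(t)$ is positive and bounded. For $s=1$ we have $r_t=\exp(-\varepsilon_0(t))$, and for $s=-1$ we have $\check r_t=\exp(\varepsilon_0(t))$. These identities and Theorem \ref{thm-bw} prove part 1.

For part 2, note that $\sigma^k(0)$ and $\sigma^k(1)$ differ only in their last letter, and that for $k\ge1$ both begin with $p-1$ copies of $\sigma^{k-1}(0)$. Expanding $t$ in base $p$, we see that $\omega_1\cdots\omega_t$ is a concatenation of $O(1+\log t)$ words of the form $\sigma^k(0)$. The numbers $\log\rho(A_{\sigma^k(0)})=-sE_k(0)$ are bounded. By Lemma \ref{lem-positive}, $\log\|A_{\omega_1\cdots\omega_t}\|=O(1+\log t)$, so $\omega$ is extremal.

Now let $\xi$ be extremal and $x=\xi_1\cdots\xi_t$. By Lemma \ref{lem-positive}, $E_0(x)=o(t)$. So (\ref{eq-total}) gives $D_j=o(t)$ for each fixed $j$. One edit of a word amounts to at most $p^j$ edits of its image under $\sigma^j$. Hence, for each fixed $k$, the word $x$ is within $o(t)$ edits of $\sigma^k(x^{(k)})$. This word and $\omega$ are both concatenations of blocks of length $p^k$ that agree except in their last letter. The frequencies of a word $w$ in $x$ and in $\omega$ therefore differ by $O(|w|p^{-k})+o(1)$. Let $t\to\infty$ and then $k\to\infty$.
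\end{proof}

\begin{cor}\label{cor-main}
There is a pair of positive $40\times40$ matrices with $\rho=1$ such that, for every integer $\Delta\ge1$, as $t\to\infty$ through the multiples of $\Delta$:
\begin{enumerate}
\item $r_t$ and $\tau_t$ have infinitely many limit points, with limit superior $1$ and limit inferior less than $1$;
\item neither $1-r_t^{1/t}$ nor $1-\tau_t^{1/t}$ is $o(1/t)$.
\end{enumerate}
There is also a pair of positive $40\times40$ matrices with $\lsr=1$ for which $\check r_t$ and $\check\tau_t$ have infinitely many limit points along the multiples of every $\Delta$.
\end{cor}

\begin{proof}
Take $p=2$ and the pair $\Sigma_+$. For each $k\ge\nu(\Delta)$, infinitely many multiples $t$ of $\Delta$ have $\nu(t)=k$. For all of them, $1-r_t$ lies in $[C^{-1}\theta_+^{2^k},C\theta_+^{2^k}]$. These intervals do not contain $0$, and they shrink to $0$ as $k\to\infty$. This proves both assertions for $r_t$, and $\tau_t=r_t+o(1)$ by Lemma \ref{lem-positive}. The same argument applies to $\Sigma_-$.
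\end{proof}

Thus (\ref{eq-hope}) fails, and the rate $O(1/t)$ of Proposition \ref{prop-bounded} is the best possible one in the convergence theorem of \cite{J}. This remains so if all the matrices are positive and the lengths are restricted to the multiples of an integer chosen for the given set. We make no claim about convergence along other residue classes, and we do not know the least dimension in which positive matrices can violate (\ref{eq-hope}).

\begin{thebibliography}{99}

\bibitem{BW} M. A. Berger and Y. Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.

\bibitem{BP} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{BTV} V. D. Blondel, J. Theys and A. A. Vladimirov. An elementary counterexample to the finiteness conjecture. \emph{SIAM J. Matrix Anal. Appl.}, 24:963--970, 2003.

\bibitem{BM} T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. \emph{J. Amer. Math. Soc.}, 15:77--111, 2002.

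\bibitem{Bui} V. Bui. A bound on the joint spectral radius using the diagonals. arXiv:2012.00598.

\bibitem{GMRE} C. Gardner, J. Mi\c{e}kisz, C. Radin and A. C. D. van Enter. Fractal symmetry in an Ising model. \emph{J. Phys. A}, 22:L1019--L1023, 1989.

\bibitem{HMS} K. G. Hare, I. D. Morris and N. Sidorov. Extremal sequences of polynomial complexity. \emph{Math. Proc. Cambridge Philos. Soc.}, 155:191--205, 2013. arXiv:1201.6236.

\bibitem{HMST} K. G. Hare, I. D. Morris, N. Sidorov and J. Theys. An explicit counterexample to the Lagarias--Wang finiteness conjecture. \emph{Adv. Math.}, 226:4667--4701, 2011.

\bibitem{Jbook} R. M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Lecture Notes in Control and Information Sciences 385, Springer, 2009.

\bibitem{J} R. M. Jungers. On asymptotic properties of matrix semigroups with an invariant cone. \emph{Linear Algebra Appl.}, 437:1205--1214, 2012. arXiv:1201.3212.

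\bibitem{LW} J. C. Lagarias and Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. \emph{Linear Algebra Appl.}, 214:17--42, 1995.

\bibitem{Morris} I. D. Morris. A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory. \emph{Adv. Math.}, 225:3425--3445, 2010. arXiv:0906.0260.

\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Second edition, Springer, 1981.

\bibitem{Xu} J. Xu. On the trace characterization of the joint spectral radius. \emph{Electron. J. Linear Algebra}, 20:367--375, 2010.

\end{thebibliography}

\end{document}
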